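\documentclass{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\M{\mathbb{M}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\ip[1]{\langle #1\rangle}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
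\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Isoperimetry for unitarily invariant sets of GUE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the isoperimetric problem, in operator norm, for sets of $m$-tuples of $N\times N$ GUE matrices that are invariant under simultaneous unitary conjugation. We show that an invariant set of probability $a\le 1/2$ has boundary measure at least $cN^{2/3}a\log^{1/3}(1/a)$, with $c$ universal. For fixed $m$ and sets whose probability is exponentially small in $N$, we solve the problem to leading exponential order: the sets $\{\lambda_{\max}(X_1)\ge x\}$ are extremal. Consequently, every invariant function that is $1$-Lipschitz in operator norm concentrates around its median on the Tracy--Widom scale $N^{-2/3}$. For fixed $m$, its deviations obey the large deviation upper bound of the largest eigenvalue of a single GUE matrix.
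\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $X_1,\dots,X_m$ be independent $N\times N$ GUE matrices with entries of variance $1/N$. The Gaussian isoperimetric inequality \cite{Borell,ST} bounds the fluctuations of $\lambda_{\max}(X_1)$ by $N^{-1/2}$. Their true size is $N^{-2/3}$ \cite{TW}. For $0<\eps\le1$, the probability that $\lambda_{\max}(X_1)\ge2+\eps$ is bounded above and below by expressions of the form $C\exp(-cN\eps^{3/2})$ \cite{Aubrun,LR}. For fixed $x$,
\begin{equation}\label{eq:LDP}
\lim_{N\to\infty}\frac1N\log\PP(\lambda_{\max}(X_1)\ge x)=-I(x),\qquad I(x):=\int_2^{\max(x,2)}\sqrt{y^2-4}\,dy;
\end{equation}
see \cite{BDG} and \cite[Theorem 2.6.6]{AGZ}.

For functions of several matrices, the main general tool has been the expansion of expected traces in powers of $1/N^2$, developed by Haagerup and Thorbj{\o}rnsen \cite{HT} and by Parraud \cite{Parraud}. Jekel \cite{Jekel} proved Parraud's formula combinatorially and showed that each factor $1/N^2$ comes from a crossing, which uses four derivatives. These four derivatives lead to the scale $N^{-1/2}$, whereas $N^{-2/3}$ is the scale expected for norms of polynomials; see \cite[\S1]{Parraud} and \cite[\S1.3.2]{CGV}. Finer results exploit the form of the observable. They treat polynomials close to $X_1$ \cite{FG}, quadratic polynomials \cite{FKN}, linear ones with matrix coefficients \cite{CY}, and large deviations of the largest eigenvalue of a polynomial \cite{GHR}. Jekel proposed to enlarge the class of observables to non-commutative smooth functions, and the expansion was extended to such functions in \cite{JNP}.

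Here we ask what can be said about fluctuations when the observable has no formula at all. Norms and eigenvalues of polynomials have two evident properties: they are unchanged by simultaneous unitary conjugation, and they are locally Lipschitz in operator norm. We show that invariance and a Lipschitz bound alone force concentration on the Tracy--Widom scale. Moreover, the exponents $2/3$ and $3/2$ and the function $I$ describe the isoperimetry of the space of matrix tuples modulo conjugation.

The proof of the genus expansion in \cite{Jekel} deletes letters from a word by integration by parts. We use a differential operator $D$ that plays the role of deleting the first letter and is defined on arbitrary smooth matrix-valued functions. Symmetry makes $D$ nearly isometric on traceless functions. Iterating $D$ shows that a vector field of low rank that respects the symmetry must oscillate quickly. For isoperimetry this has to be quantified on rare events, which is the main work of the paper.

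Several ingredients have predecessors. That symmetry improves isoperimetry is the theme of Friedgut--Kalai \cite{FK} and Bourgain--Kalai \cite{BK} on the discrete cube. The link between small fluctuations and unstable gradients is due to Chatterjee \cite{Chatterjee}. The operator $D$ is a matrix of bosonic annihilation operators. Such matrices approximate free annihilation operators \cite{Shl}, and they were recently used for norm bounds in \cite{BKNPW}. Proposition \ref{prop:deloc} is a finite-$N$ analog of the ultracontractivity of the free Ornstein--Uhlenbeck semigroup \cite{Biane,Bozejko}. The passage from semigroup estimates to isoperimetry follows the strategy of Ledoux \cite{Ledoux}, and \S\ref{subsec:entropy} refines the entropy dissipation argument of Bakry and \'Emery (see \cite{BGL}).

Our results concern deviations from the median and do not locate the median. We also leave open the best constant for sets of probability $e^{-o(N)}$.

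The remaining sections have the following contents.
\begin{itemize}
\item \S\ref{subsec:statement} states the two isoperimetric inequalities, and \S\ref{subsec:conc} their consequences.
\item \S\ref{sec:prelim} collects notation and standard facts.
\item \S\ref{sec:letters} introduces $D$ and proves a delocalization estimate in $L^p$.
\item \S\ref{sec:profile} proves Theorem \ref{thm:profile}.
\item \S\ref{sec:sharp} proves Theorem \ref{thm:sharp}. From \S\ref{sec:letters} and \S\ref{sec:profile} it uses only \S\ref{subsec:D}.
\end{itemize}

\subsection{Statement of the isoperimetric inequalities}\label{subsec:statement}

Let $V=(\M_N)_{\sa}^m$ be the space of $m$-tuples of self-adjoint matrices, and let $\gamma$ be the law of $(X_1,\dots,X_m)$. We give $V$ the operator norm
\[
\|X\|=\Bigl\|\sum_{i=1}^mX_i^2\Bigr\|^{1/2}.
\]
Since $\max_i\|X_i\|\le\|X\|$, our inequalities imply the same ones for the norm $\max_i\|X_i\|$. A set or function on $V$ is \emph{invariant} if it is unchanged by $X\mapsto UXU^*:=(UX_iU^*)_{i}$ for every unitary $U$. For a Borel set $A$, write
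\[
A^\eps=\{X:\dist_{\|\cdot\|}(X,A)\le\eps\},\qquad \gamma^+(A)=\liminf_{\eps\downarrow0}\frac{\gamma(A^\eps)-\gamma(A)}{\eps}.
\]
Outside \S\ref{sec:sharp}, the letters $c,C$ denote positive universal constants.

\begin{theorem}\label{thm:profile}
Let $N,m\ge1$, let $A\subseteq V$ be an invariant Borel set, and suppose that $a:=\min(\gamma(A),1-\gamma(A))>0$. Then
\[
\gamma^+(A)\ge c\,N^{2/3}\,a\,\log^{1/3}(1/a).
\]
\end{theorem}

Without invariance, the best bound is of order $N^{1/2}a\log^{1/2}(1/a)$, attained by the half-spaces $\{(X_1)_{11}\ge x\}$. The two bounds meet when $\log(1/a)$ is of order $N$. In that regime we determine the exact answer to exponential order.

\begin{theorem}\label{thm:sharp}
Fix $m\ge1$, $x>2$ and $\eps>0$. Let $A_N\subseteq(\M_N)_{\sa}^m$ be invariant Borel sets, where $N$ runs through any infinite set. Then
\[
\liminf_{N\to\infty}\frac1N\log\gamma(A_N)\ge-I(x)\quad\Longrightarrow\quad\liminf_{N\to\infty}\frac1N\log\gamma(A_N^\eps)\ge-I(x-\eps).
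\]
\end{theorem}

For $A_N=\{\lambda_{\max}(X_1)\ge x\}$ we have $A_N^\eps=\{\lambda_{\max}(X_1)\ge x-\eps\}$, so both inequalities are equalities by \eqref{eq:LDP}. Thus, at this scale, these sets play the role among invariant sets that half-spaces play among all sets.

\subsection{Concentration for invariant functions}\label{subsec:conc}

\begin{corollary}\label{cor:conc}
Let $F:V\to\R$ be invariant and $1$-Lipschitz for $\|\cdot\|$, with median $M$.
\begin{enumerate}[(1)]
\item For all $N$, $m$ and $\eps>0$,
\[
\gamma(|F-M|\ge\eps)\le2\exp(-cN\eps^{3/2}).
\]
In particular, $\Var F\le CN^{-4/3}$.
\item For fixed $m$ and $\eps>0$, any sequence $F_N$ of such functions, with medians $M_N$, satisfies
\[
\limsup_{N\to\infty}\frac1N\log\gamma(|F_N-M_N|\ge\eps)\le-\int_2^{2+\eps}\sqrt{y^2-4}\,dy.
\]
\end{enumerate}
\end{corollary}

The function $\lambda_{\max}(X_1)$ gives equality in (2). It also shows that (1) is optimal up to constants for $\eps\le1$, so neither exponent in Theorem \ref{thm:profile} can be increased. Another example is $F=\|a_0\otimes1+\sum_ia_i\otimes X_i\|$, where the $a_i$ are operators on any Hilbert space with $\|\sum_{i\ge1}a_ia_i^*\|\le1$. They may depend on $N$ arbitrarily. Polynomials of higher degree only require a truncation.

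\begin{corollary}\label{cor:poly}
Let $q=\sum_wa_w\otimes x_w$ be a non-constant non-commutative polynomial with coefficients in any $C^*$-algebra, and put $L=\sum_w|w|3^{|w|-1}\|a_w\|$. Let $F(X)=\|q(X)\|$. If $q$ is self-adjoint with matrix coefficients, $F(X)$ may instead be the $k$th largest eigenvalue of $q(X)$, for any $k$. Then there is a number $M$ such that for all $\eps>0$,
\[
\gamma(|F-M|\ge L\eps)\le2\exp(-cN\eps^{3/2})+Cme^{-cN}.
\]
\end{corollary}

\begin{corollary}\label{cor:Haar}
Let $F:\mathrm U(N)^m\to\R$ be invariant under simultaneous conjugation and $1$-Lipschitz for $\max_i\|U_i-U_i'\|$. Let $U_1,\dots,U_m$ be independent Haar unitaries. Then there is a number $M$ such that for all $\eps>0$,
\[
\PP(|F(U)-M|\ge\eps)\le Cm\exp(-cN\eps^{3/2}).
\]
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{GUE random matrices}

\begin{notation}[Block matrices]
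We write $\Tr$ for the trace on $\M_N$ and $\tr=N^{-1}\Tr$. Our functions take values in rectangular block matrices with blocks in $\M_N$, and tuples are viewed as block columns. We write $\ip{Y,Z}=\Tr(Y^*Z)$ and $|Y|=\ip{Y,Y}^{1/2}$. The unnormalized Schatten norms are $\|Y\|_{S_r}$, and $\|Y\|=\|Y\|_{S_\infty}$, which agrees with the norm on $V$. Such a function $Y$ on $V$ is \emph{equivariant} if each block satisfies $Y(UXU^*)=UY(X)U^*$ for all unitaries $U$.

The dual of $\|\cdot\|$ on $V$ is denoted $\|\cdot\|_*$. For $B\in V$ we have $|B|\le\|B\|_*$ and $\|B_i\|_{S_1}\le\|B\|_*$. Finally, $\E$ is integration against $\gamma$, and
\[
\|Y\|_{L^p(S_r)}=(\E\|Y\|_{S_r}^p)^{1/p},\qquad\|Y\|_p=\|Y\|_{L^p(S_2)}.
\]
\end{notation}

\begin{notation}[Derivatives]
The vector $g=\sqrt NX$ is a standard Gaussian in $(V,|\cdot|)$, and $\nabla$ always denotes differentiation with respect to $g$. In matrix coordinates, $\nabla_{i,ab}=\partial/\partial g_{i,ba}$, so that
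\begin{equation}\label{eq:IBP}
\E[g_{i,ab}\,u]=\E[\nabla_{i,ab}u],\qquad\overline{\nabla_{i,ab}u}=\nabla_{i,ba}\overline u.
\end{equation}
The symbol $|\nabla^kY|$ is the Euclidean norm of the array of all $k$th derivatives of all entries of $Y$. A function is \emph{regular} if it is smooth and it and all its derivatives are bounded.
\end{notation}

For real $F$, the matrices $(\nabla_{i,ab}F)_{a,b}$ form the gradient $\nabla F\in V$. It is equivariant if $F$ is invariant. If $F$ is $1$-Lipschitz for $\|\cdot\|$, then $\|\nabla F\|_*\le N^{-1/2}$ almost everywhere.

\begin{fact}[see \cite{AGZ,BGL}]\label{fact:gauss}
Let $F$ be real and Lipschitz, with $|\nabla F|\le L$ and median $M$. Then $\E e^{F-\E F}\le e^{L^2/2}$ and $\gamma(F\ge M+r)\le e^{-r^2/2L^2}$ for $r>0$. Also, $\gamma(\|X_i\|>R)\le Ce^{-cNR^2}$ for $R\ge3$.
\end{fact}

\subsection{The Ornstein--Uhlenbeck semigroup}

Let
\[
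P_tY(X)=\int Y\bigl(e^{-t}X+\sqrt{1-e^{-2t}}\,X'\bigr)\,d\gamma(X').
\]
This semigroup is symmetric, preserves equivariance, and is contractive on $L^p$ with values in any normed space. It satisfies $\nabla P_t=e^{-t}P_t\nabla$. We write $\Ent f=\E[f\log f]-\E f\log\E f$.

\begin{fact}[see {\cite[Chapters 4 and 5]{BGL}}]\label{fact:OU}
Let $Y$ be bounded, let $u,v$ be real and Lipschitz, and let $f>0$ with $\log f$ Lipschitz. Put $f_t=P_tf$. Then
\begin{gather}
|\nabla P_tY|^2\le(2t)^{-1}P_t|Y|^2,\label{eq:revP}\\
t\,f_t|\nabla\log f_t|^2\le P_t(f\log f)-f_t\log f_t,\label{eq:revLS}\\
\Cov(u,v)=\int_0^\infty e^{-s}\,\E\ip{\nabla u,P_s\nabla v}\,ds,\label{eq:cov}\\
\Ent f-\Ent f_t=\int_0^t\E\ip{\nabla f_s,\nabla\log f_s}\,ds,\qquad\lim_{t\to\infty}\Ent f_t=0.\label{eq:ent}
\end{gather}
\end{fact}

Iterating \eqref{eq:revP} gives $|\nabla^kP_tY|\le C_{k,t}\sup|Y|$, with $C_{k,t}$ independent of all dimensions. For regular $Y$ and even $p\ge4$, integration by parts gives
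\begin{equation}\label{eq:Ep}
\frac{d}{ds}\E|P_sY|^p=-p\,\mathcal E_p(P_sY),\qquad\mathcal E_p(Y):=\E\Bigl[|Y|^{p-2}\bigl(|\nabla Y|^2+(p-2)\bigl|\nabla|Y|\bigr|^2\bigr)\Bigr].
\end{equation}

\subsection{Free semicircular families}

Let $\tau$ be the law of $m$ free standard semicircular variables, viewed as a trace on polynomials in $x_1,\dots,x_m$. The free difference quotient is given on monomials by $\partial_jq=\sum_{q=q'x_jq''}q'\otimes q''$. For words $w$ in $\{1,\dots,m\}$, define
\begin{equation}\label{eq:Wick}
W_\varnothing=1,\qquad W_{wj}=W_wx_j-(\id\otimes\tau)(\partial_jW_w).
\end{equation}

\begin{fact}[\cite{Voiculescu}; see also \cite{MS}]\label{fact:free}
For each polynomial $q$, $\tr q(X)\to\tau(q)$ in probability. The $W_w$ with $|w|<n$ form a $\tau$-orthonormal basis of the polynomials of degree less than $n$.
\end{fact}

For the second claim, note that $(\id\otimes\tau)\circ\partial_j$ is right annihilation on the full Fock space. Hence \eqref{eq:Wick} applies right creation, and $W_w$ corresponds to the basis tensor indexed by $w$.

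\section{Deleting letters from an equivariant function}\label{sec:letters}

\subsection{The operators $D$ and $T$}\label{subsec:D}

\begin{definition}
For $Y:V\to\M_N$, let
\[
(D_iY)_{ac}=N^{-1/2}\sum_b\nabla_{i,ab}Y_{bc},\qquad TY=N^{-1/2}\Tr Y.
\]
On block matrices these operators act block by block, and $DY$ is obtained by stacking $D_1Y,\dots,D_mY$ vertically.
\end{definition}

For a polynomial $q$, one has $D_i[q(X)]=(\tr\otimes\id)(\partial_iq)(X)$. In general, $D_iY=N^{-1/2}\sum_BB\,\nabla_BY$, where $B$ runs over any orthonormal basis of the $i$th copy of $(\M_N)_{\sa}$. Hence $D$ preserves equivariance. Also $DP_t=e^{-t}P_tD$ and $TP_t=P_tT$.

\begin{observation}\label{obs:product}
We have $|DY|\le|\nabla Y|$ and $|TY|\le|Y|$. For a scalar function $w$, and a block matrix function $G$ such that $YG$ is defined,
\begin{gather*}
|D(wY)-wDY|\le N^{-1/2}|\nabla w||Y|,\\
|D(YG)-(DY)G|\le N^{-1/2}|Y||\nabla G|,\qquad|T(YG)|\le N^{-1/2}|Y||G|.
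\end{gather*}
\end{observation}

\begin{proof}
Each bound is the Cauchy--Schwarz inequality. For instance, the $(a,d)$ entry of $D_i(YG)-(D_iY)G$ is $N^{-1/2}\sum_{b,c}Y_{bc}\nabla_{i,ab}G_{cd}$, and we apply the inequality in $(b,c)$.
\end{proof}

The symmetry is used through the next lemma. Here $w$ and $\nabla w$ are assumed to grow at most exponentially.

\begin{lemma}\label{lem:Ward}
Let $Y$ be regular and equivariant, and let $w\ge0$ be locally Lipschitz. Then
\begin{equation}\label{eq:Ward}
\Bigl|\E\bigl[w(|DY|^2+|TY|^2-|Y|^2)\bigr]\Bigr|\le\E\Bigl[\frac{|\nabla w||Y||DY|}{\sqrt N}+\frac{w|\nabla Y|^2+|\nabla w||Y||\nabla Y|}{N}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
First let $Y$ have one block. Differentiating the equivariance relation shows that the derivative of $Y$ in the direction $([B,g_i])_i$ is $[B,Y]$. This holds for skew-adjoint $B$, and hence for all $B$ by complex linearity. For the matrix unit $B=E_{ba}$ it reads
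\[
\sum_{i,e}(g_{i,ae}\nabla_{i,eb}-g_{i,eb}\nabla_{i,ae})Y=[E_{ba},Y].
\]
Take the $(b,c)$ entry and sum over $b$. The right side becomes $NY_{ac}-\delta_{ac}\Tr Y$. Multiply by $\overline{Z_{ac}}/N$, where $Z=wY$, sum over $a,c$, and apply \eqref{eq:IBP}. The two terms with second derivatives of $Y$ cancel, leaving
\[
\E\bigl[\ip{DZ,DY}+\ip{TZ,TY}-\ip{Z,Y}\bigr]=\frac1N\E\sum_{i,a,b,c,e}\overline{\nabla_{i,be}Z_{ac}}\,\nabla_{i,ae}Y_{bc}.
\]
For general $Y$, sum this identity over the blocks. The right side is at most $N^{-1}\E[|\nabla Z||\nabla Y|]$ in absolute value. Now use $|\nabla Z|\le w|\nabla Y|+|\nabla w||Y|$ and Observation \ref{obs:product}.
\end{proof}

\subsection{Deleting one letter in $L^p$}

We will apply $D$ many times, so we need estimates with leading constant exactly $1$. The errors in \eqref{eq:Ward} will be paid for by the dissipation \eqref{eq:Ep}.

\begin{lemma}\label{lem:step}
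Let $Y$ be regular and equivariant, let $p\ge4$ be even, and let $\sigma>0$ satisfy $\eta:=p/(N\sigma)\le1$. Then
\begin{enumerate}[(1)]
\item $\|DP_{2\sigma}Y\|_p\le(1+2\eta)\|Y\|_p$;
\item $\|P_\sigma Y\|_p\le\|DY\|_p+\|TY\|_p+\eta\|Y\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|Y\|_p=1$ and put $Y_s=P_sY$. Both parts use the following remark. If $v>0$ and $v^2\le-\eta\sigma v'$ on an interval of length $\sigma$, then $(1/v)'\ge1/(\eta\sigma)$, so $v\le\eta$ at the right endpoint.

(1) For $s\in[\sigma,2\sigma]$, let $Z=DY_s=e^{-s}P_sDY$ and $\psi(s)=\|Z\|_p$. By \eqref{eq:Ep}, $\psi$ is nonincreasing and $\mathcal E_p(Z)\le\psi^{p-1}|\psi'|$. We may assume $\psi>1+\eta$ on the interval. Let $w=|Z|^{p-2}$ and $r=p/(p-2)$. Then $\|w\|_r=\psi^{p-2}$, and H\"older's inequality gives
\[
\|\nabla w\|_r\le(p-2)\,\psi^{(p-4)/2}\,\bigl\||Z|^{(p-2)/2}\,\nabla|Z|\bigr\|_2\le\psi^{p-2}\sqrt{p|\psi'|/\psi}.
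\]
By \eqref{eq:revP}, $N^{-1}\|\nabla Y_s\|_p^2\le\eta\le1$. Apply \eqref{eq:Ward} to $Y_s$, discard the term with $T$, use H\"older's inequality, and divide by $\psi^{p-2}$. Since $\psi\ge1$, we obtain
\[
\psi^2\le1+\eta+(\psi+1)\sqrt{\eta\sigma|\psi'|}.
\]
Put $v=\psi-1-\eta$. Then $(\psi+1)v\le\psi^2-1-\eta$, so $v^2\le-\eta\sigma v'$. Hence $v(2\sigma)\le\eta$.

(2) Let $M=\|DY\|_p+\|TY\|_p$ and $\phi(s)=\|Y_s\|_p\le1$. We may assume $\phi>M$ on $[0,\sigma]$. Take $w=(|Y_s|/\phi)^{p-2}$, and define $u,h\ge0$ by
\[
u^2=\E\bigl[w(|DY_s|^2+|TY_s|^2)\bigr]\le M^2,\qquad h^2=\frac{p\,\mathcal E_p(Y_s)}{N\phi^{p-2}}=\eta\sigma\phi|\phi'|.
\]
We have $|\nabla w||Y_s|=(p-2)w\bigl|\nabla|Y_s|\bigr|$. So the first error term in \eqref{eq:Ward} is at most $uh$ by Cauchy--Schwarz, and the second is at most $\frac{p-1}N\E[w|\nabla Y_s|^2]\le h^2$. Thus
\[
\phi^2=\E[w|Y_s|^2]\le u^2+uh+h^2\le(M+h)^2.
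\]
The function $v=\phi-M$ therefore satisfies $v^2\le-\eta\sigma v'$, and $v(\sigma)\le\eta$.
\end{proof}

\subsection{Delocalization}

Informally, $P_tG$ consists of words of length about $1/t$. By Observation \ref{obs:product} and \eqref{eq:revP}, deleting a letter commutes with right multiplication by $P_tG$ up to an error $(Nt)^{-1/2}$. Deleting all the letters thus costs $(Nt^3)^{-1/2}$. This is the source of the exponent $1/3$.

\begin{proposition}\label{prop:deloc}
Let $G$ be an equivariant block column, let $p\in\{8,12,16,\dots\}$, and let $0<t\le1$. Then
\[
\|P_tG\|_{L^p(S_\infty)}\le C\sqrt{\frac{p}{Nt^3}}\;\|G\|_{L^p(S_2)}.
\]
\end{proposition}

\begin{proof}
\textbf{From $S_2$ to $S_4$:} We first show that
\begin{equation}\label{eq:24}
\|P_{4t}G\|_{L^p(S_4)}^2\le C\sqrt{p/(Nt^3)}\,\|G\|_p^2.
\end{equation}
By truncation and smoothing, we may assume that $G$ is regular, and we normalize $\|G\|_p=1$. Let $n=\lfloor\sqrt{Nt/p}\rfloor$. If $n=0$, then \eqref{eq:24} is trivial. Otherwise put $\sigma=t/n$, so that $p/(N\sigma)\le1/n$.

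Let $Q=P_{3t}G$ and $K_j=D^j(Q^*)$ for $0\le j\le n$. Since $DP_s=e^{-s}P_sD$, the function $K_j$ is $P_{3t-2j\sigma}(DP_{2\sigma})^jG^*$ times a scalar of size at most $e^{-j(3t-2j\sigma)}\le e^{-jt}$. Lemma \ref{lem:step}(1) gives
\[
\|K_j\|_p\le(1+2/n)^je^{-jt}\le e^{2-jt}.
\]
Set $a_j=\|P_{(n-j)\sigma}(K_jQ)\|_{p/2}$. For $j<n$, apply Lemma \ref{lem:step}(2), with exponent $p/2$, to $P_{(n-j-1)\sigma}(K_jQ)$. Observation \ref{obs:product} and H\"older's inequality yield
\[
a_j\le a_{j+1}+\|K_j\|_p\Bigl(\frac{\|\nabla Q\|_p}{\sqrt N}+\frac{\|Q\|_p}{\sqrt N}+\frac{\|Q\|_p}n\Bigr)\le a_{j+1}+\frac{3e^{2-jt}}n,
\]
where we used \eqref{eq:revP} and $n\le\sqrt{Nt}$. Moreover, $a_n\le e^{2-nt}\le e^2/(nt)$ and $\sum_je^{-jt}\le2/t$. Hence
\[
a_0\le7e^2/(nt)\le14e^2\sqrt{p/(Nt^3)}.
\]
Finally, $0\le(P_tQ)^*(P_tQ)\le P_t(Q^*Q)$ as matrices. So $\|P_{4t}G\|_{S_4}^2\le|P_t(Q^*Q)|$ pointwise, and the left side of \eqref{eq:24} is at most $a_0$.

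\textbf{From $S_4$ to $S_\infty$:} We use an extrapolation argument in the manner of Coulhon \cite{Coulhon}. Let $k(t)\le1$ be the norm of $P_t:L^p(S_2)\to L^p(S_\infty)$ on equivariant block columns. Given such a column $Y$ and $\lambda>0$, split its singular values pointwise at the level $\lambda\|Y\|_{S_4}$. This writes $Y=Y'+Y''$ with both terms equivariant and
\[
\|Y'\|\le\lambda\|Y\|_{S_4},\qquad|Y''|\le\lambda^{-1}\|Y\|_{S_4}.
\]
Take $Y=P_{t/2}G$ and $\lambda=k(t/2)^{1/2}$, and apply $P_{t/2}$ to each term. By \eqref{eq:24},
\[
k(t)\le C\bigl(p/(Nt^3)\bigr)^{1/4}k(t/2)^{1/2}.
\]
The finite number $k_*=\sup_{t\le1}t^{3/2}k(t)$ thus satisfies $k_*\le C(p/N)^{1/4}k_*^{1/2}$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:tail}
If $G:V\to V$ is equivariant and $|G|\le1$, then for all $s>0$ and all real $p\ge1$,
\[
\gamma\Bigl(e^{-s}\|P_sG\|>C\sqrt{p/(Ns^3)}\Bigr)\le e^{-p}.
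\]
\end{corollary}

\begin{proof}
Round $p$ up to an allowed exponent and use Markov's inequality. For $s>1$, use the bound at time $1$, the contractivity of $P_{s-1}$, and $e^{-s}\le s^{-3/2}$.
\end{proof}

\section{Proof of the isoperimetric inequality at all scales}\label{sec:profile}

\subsection{Entropy and perimeter}

\begin{lemma}\label{lem:entper}
Let $0<a\le1/2$, $\ell=\log(1/a)$ and $K\ge2$. Every invariant Lipschitz function $f:V\to[a,1]$ satisfies
\[
\Ent f\le C\sqrt K\,\ell^{2/3}N^{-1/6}\,\E\|\nabla f\|_*+2a^K.
\]
\end{lemma}

\begin{proof}
Put $\Pi=\E\|\nabla f\|_*$, $f_s=P_sf$ and $t=(\ell/N)^{1/3}$. For all $s>0$ we have $\E\|\nabla f_s\|_*\le\Pi$, and $|\nabla\log f_s|\le\sqrt{\ell/s}$ by \eqref{eq:revLS}. Hence \eqref{eq:ent} gives
\begin{equation}\label{eq:short}
\Ent f-\Ent f_t\le2\sqrt{\ell t}\,\Pi.
\end{equation}
The field $G=\sqrt{t/\ell}\,\nabla\log f_t$ is equivariant and $|G|\le1$. By Jensen's inequality and \eqref{eq:cov},
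\[
\Ent f_t\le\Cov(f_t,\log f_t)=\sqrt{\ell/t}\int_0^\infty\E\ip{\nabla f_t,e^{-s}P_sG}\,ds.
\]
For $s\le t$ the integrand is at most $\Pi$. For $s>t$, apply Corollary \ref{cor:tail} with $p=K\ell\sqrt{s/t}$. It shows that $e^{-s}\|P_sG\|\le C\sqrt K(t/s)^{5/4}$ outside a set of measure at most $e^{-p}$. On that set we use $|\nabla f_t|\le\sqrt{\ell/t}$ and $|P_sG|\le1$. Therefore
\[
\Ent f_t\le\sqrt{\ell/t}\;\Pi\Bigl(t+C\sqrt K\int_t^\infty(t/s)^{5/4}ds\Bigr)+\frac\ell t\int_t^\infty e^{-K\ell\sqrt{s/t}}\,ds.
\]
The first integral equals $4t$. The second is at most $4ta^K/(K\ell)$, because $K\ell\ge1$. Add \eqref{eq:short} and note that $\sqrt{\ell t}=\ell^{2/3}N^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
If the closure of $A$ has larger measure than $A$, then $\gamma^+(A)=\infty$. So we may assume that $A$ is closed. The function $\chi=(1-\dist(\cdot,A)/\eps)_+$ is invariant, and
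\[
\E\|\nabla\chi\|_*\le N^{-1/2}\,\frac{\gamma(A^\eps)-\gamma(A)}{\eps}.
\]
Apply Lemma \ref{lem:entper} to $f=a+(1-a)\chi$ if $\gamma(A)=a$, and to $f=1-(1-a)\chi$ otherwise. As $\eps\downarrow0$, $f$ converges to a function equal to $1$ on a set of measure $a$ and to $a$ elsewhere. Its entropy is $a\ell-a(2-a)\log(2-a)$. The ratio of this quantity to $a\ell$ is positive and continuous on $(0,1/2]$ and tends to $1$ as $a\to0$. It is therefore at least some $c_0>0$, and
\[
c_0a\ell\le C\sqrt K\,(\ell/N)^{2/3}\gamma^+(A)+2a^K.
\]
Choose a universal $K$ such that $2a^K\le c_0a\ell/2$ for all $a\le1/2$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{cor:conc}(1)]
For $x\ge M$, let $u(x)=\gamma(F>x)\le1/2$. The set $A=\{F\le x\}$ satisfies $A^\eps\subseteq\{F\le x+\eps\}$. So Theorem \ref{thm:profile} gives $-u'\ge cN^{2/3}u\log^{1/3}(1/u)$ wherever $u$ is positive and differentiable. The nondecreasing function $\log^{2/3}(1/u)$ thus has derivative at least $cN^{2/3}$ almost everywhere that it is finite. Integrate, and repeat the argument for $-F$.
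\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
By telescoping and Weyl's inequality, $F$ is $L$-Lipschitz on the invariant set $\Omega=\{\max_i\|X_i\|\le3\}$. The function $\inf_{X'\in\Omega}(F(X')+L\|X-X'\|)$ is invariant, is $L$-Lipschitz, and agrees with $F$ on $\Omega$. Apply Corollary \ref{cor:conc}(1) to it, and bound $1-\gamma(\Omega)$ by Fact \ref{fact:gauss}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Haar}]
We use the coupling of Collins and Male \cite{CM}. Let $\Phi$ be the semicircular distribution function and $\varphi=\exp(2\pi\mathrm i\Phi)$. The Fourier transform of $\Phi'$ is integrable, so $\Phi$, and hence $\varphi$, is Lipschitz for the operator norm on self-adjoint matrices, with a universal constant. Thus Corollary \ref{cor:conc}(1) applies to $F(\varphi(X_1),\dots,\varphi(X_m))$. Let $M$ be the median of this function.

Both ensembles are conjugation invariant. We may therefore give $U_i$ the same eigenvectors as $X_i$, matching the increasing eigenangles $\theta_j\in[0,2\pi)$ of $U_i$ with the increasing eigenvalues $\lambda_j$ of $X_i$. Then
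\[
\|U_i-\varphi(X_i)\|\le\max_j|\theta_j-2\pi j/N|+2\pi\max_j|\Phi(\lambda_j)-j/N|.
\]
It suffices to show that, for $N^{-2/3}\le\eps\le2$, each term exceeds $C\eps$ with probability at most $C\exp(-cN\eps^{3/2})$. For the first term, this follows from a union bound and \cite[Lemma 10]{MM}, which states that
\[
\PP\bigl(|\theta_j-2\pi j/N|>4\pi u/N\bigr)\le4\exp\bigl(-\min(u^2/(1+\log N),\,u)\bigr).
\]
The second term is an invariant $2$-Lipschitz function of $X_i$. By eigenvalue rigidity \cite[Theorem 2.2]{EYY}, it is at most $N^{-1+o(1)}$ with probability tending to one, so its median is at most $CN^{-2/3}$. Corollary \ref{cor:conc}(1) gives the required bound.
\end{proof}

\section{Proof of the exact inequality at exponential scale}\label{sec:sharp}

In this section $m$ is fixed. Functions and sets depend on $N$, and limits are taken as $N\to\infty$ along a given infinite set. Constants may depend on any fixed data, but not on $N$.

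The example to keep in mind is the density proportional to $\exp(N\theta\lambda_{\max}(X_1))$, with $\theta=2\sinh\alpha$. It creates an outlier at $2\cosh\alpha$, which the Ornstein--Uhlenbeck flow moves to $2\cosh(\alpha-t)$ at time $t\le\alpha$. We will show that invariant tilts of low rank relax at least this fast.

\subsection{Tilted ensembles}

\begin{definition}
A \emph{tilt} is a sequence of invariant probability densities $f>0$ with respect to $\gamma$, with $\log f$ Lipschitz, such that $H:=N^{-1/2}\nabla\log f$ satisfies
\[
\sup|H|\le\Theta\quad\text{for some constant }\Theta,\qquad\sup\|H\|_*=o(\sqrt N).
\]
We write $\PP_f$ and $\E_f$ for probability and expectation under $f\,d\gamma$. The tilt has \emph{slope at most $\theta$} if $\E_f(|H|-\theta)_+\to0$.
\end{definition}

\begin{notation}
For a given tilt, $o_f(1)$ denotes a quantity tending to zero in $\PP_f$-probability, and $Z\approx Z'$ means $|Z-Z'|=o_f(1)$. A sequence of smooth tuple-valued functions $Z$ is \emph{tame} if $|\nabla^kZ|\le C_k(1+\|X\|)^{C_k}$ for all $k\ge0$. The length of the tuple may depend on $N$, and equivariance is not required. For $w=j_1\cdots j_k$, let $D_w=D_{j_1}\cdots D_{j_k}$. We abbreviate $W_w(X)$ to $W_w$.
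\end{notation}

Tameness is preserved by $D_j$. It is also preserved by multiplying each component by $X_j$ on either side, because $N^{-1}\sum_{a,b}|E_{ab}Z|^2=N^{-1}\sum_{a,b}|ZE_{ab}|^2=|Z|^2$.

\begin{lemma}\label{lem:bulk}
Under a tilt, each moment of $\|X\|$ is bounded in $N$, and $\tr q(X)\approx\tau(q)$ for each polynomial $q$.
\end{lemma}

\begin{proof}
Since $\E\log f\le0$, Fact \ref{fact:gauss} gives $\E f^2\le e^{2N\Theta^2}$. Thus $\PP_f(B)\le e^{N\Theta^2}\gamma(B)^{1/2}$ for every event $B$. In particular, $\PP_f(\|X\|>R)\le Ce^{-cNR^2}$ for all large $R$. On the ball $\|X\|\le R$, the real and imaginary parts of $\tr q$ agree with Lipschitz functions on $V$ whose gradients satisfy $|\nabla\,\cdot\,|\le C/N$. Their medians converge to the corresponding parts of $\tau(q)$ by Fact \ref{fact:free}. A fixed deviation from these medians has $\gamma$-probability at most $2e^{-cN^2}$, so its $\PP_f$-probability tends to zero.
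\end{proof}

The next lemma is a form of the Schwinger--Dyson equation.

\begin{lemma}\label{lem:SD}
Under a tilt, $T(W_wZ)\approx T(D_wZ)$ for every word $w$ and every tame $Z$.
\end{lemma}

\begin{proof}
Fix a polynomial $q$ and an index $j$. Put $u=Zq(X)$ and $\delta u=\sum_{a,b}(g_{j,ab}-\nabla_{j,ab})u_{ba}$, componentwise. Writing $\partial_jq=\sum q'\otimes q''$, the product rule gives
\begin{equation}\label{eq:SD}
N^{-1}\delta u=T(qX_jZ)-T(qD_jZ)-\sum\tr(q'')\,T(q'Z).
\end{equation}
In real orthonormal coordinates, $\delta u=\sum_\mu(g_\mu-\nabla_\mu)u_\mu$ and $\nabla_\mu\delta u=u_\mu+\delta(\nabla_\mu u)$. Integrating by parts twice,
\[
\E[f|\delta u|^2]=\sum_\mu\E\ip{u_\mu,(\nabla_\mu f)\delta u+fu_\mu}+\sum_{\mu,\nu}\E\ip{\nabla_\nu(fu_\mu),\nabla_\mu u_\nu}.
\]
Since $|\nabla f|\le\sqrt N\Theta f$, it follows that
\[
\E_f|\delta u|^2\le\E_f\bigl[\sqrt N\Theta|u|(|\delta u|+|\nabla u|)+|u|^2+|\nabla u|^2\bigr].
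\]
As $u$ is tame, Lemma \ref{lem:bulk} yields $\E_f|\delta u|^2\le CN$. So the left side of \eqref{eq:SD} is $\approx0$. By Lemma \ref{lem:bulk} again, we may replace $\tr(q'')$ by $\tau(q'')$. Taking $q=W_w$ and using \eqref{eq:Wick}, we obtain $T(W_{wj}Z)\approx T(W_wD_jZ)$. Since $D_jZ$ is tame, induction on the length of the word finishes the proof.
\end{proof}

\subsection{The energy of a vector field of low rank}

For $Y:V\to V$, let $\nabla^\perp Y$ be obtained by projecting each derivative of $Y$ onto the orthogonal complement of $Y(X)$. Where $Y\ne0$, we have $|\nabla^\perp Y|^2=|\nabla Y|^2-\bigl|\nabla|Y|\bigr|^2$.

\begin{proposition}\label{prop:energy}
Let $f$ be a tilt of slope at most $\theta=2\sinh\alpha$, where $\alpha>0$. Let $Y:V\to V$ be equivariant, with $|\nabla^kY|\le C_k$ for all $k\ge0$ and $\sup\|Y\|_*=o(\sqrt N)$. Then
\[
|\nabla^\perp Y|^2\ge(\coth\alpha-1)|Y|^2-o_f(1).
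\]
\end{proposition}

\begin{proof}
\textbf{Trace terms:} Each component $Y_l$ of $Y$ satisfies $|T(W_wY_l)|\le N^{-1/2}\|W_w\|\|Y\|_*$. By Lemmas \ref{lem:bulk} and \ref{lem:SD},
\begin{equation}\label{eq:notrace}
T(D_wY)\approx0\quad\text{for every word }w.
\end{equation}

\textbf{Lower bound for $D^jY$:} Let $\beta=e^\alpha$, so that $\theta=\beta-\beta^{-1}$. Fix $j\ge0$ and put
\[
x=|D^jY|,\qquad y=|D^{j+1}Y|,\qquad\chi=(\beta^{-2}x^2-y^2)_+.
\]
These functions and $|\nabla\chi|$ are bounded uniformly in $N$. Apply Lemma \ref{lem:Ward} to $D^jY$ with weight $\chi f$. Since $|\nabla(\chi f)|\le(\sqrt N|H|\chi+C)f$, we get
\[
\E_f\bigl[\chi\,(x^2-y^2-|TD^jY|^2-|H|xy)\bigr]\le CN^{-1/2}.
\]
By \eqref{eq:notrace} and the assumption on the slope, $\E_f[\chi(x^2-y^2-\theta xy)]\le o(1)$. The inequality $2xy\le\beta^{-1}x^2+\beta y^2$ gives
\[
x^2-y^2-\theta xy\ge\tfrac12(1+\beta^2)(\beta^{-2}x^2-y^2).
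\]
Hence $\E_f\chi^2\to0$. By induction on $j$,
\begin{equation}\label{eq:lower}
|D^jY|^2\ge\beta^{-2j}|Y|^2-o_f(1).
\end{equation}

\textbf{Bessel's inequality:} We claim that for each fixed $n$,
\begin{equation}\label{eq:Bessel}
|\nabla^\perp Y|^2\ge2\sum_{j=1}^n|D^jY|^2-o_f(1).
\end{equation}
Identify $\nabla Y$ isometrically with the family $\mathbf Y$ of tensors
\[
\mathbf Y_{il}=\sum_{a,b,c,e}\nabla_{i,ae}(Y_l)_{bc}\;E_{be}\otimes E_{ac}\in\M_N\otimes\M_N.
\]
For a polynomial, this is $N^{-1/2}$ times its free difference quotient. Let $\mathcal P$ be the orthogonal projection of $\M_N$ onto the span of the words in $X$ of length less than $n$. This space is spanned by the matrices $N^{-1/2}W_w^*$ with $|w|<n$. Their Gram matrix is $\approx1$ by Lemma \ref{lem:bulk} and Fact \ref{fact:free}. The inner product with $N^{-1/2}W_w^*$ is the functional $T_w:B\mapsto T(W_wB)$.

Regard $\mathbf Y_{il}$ as a tame tuple of matrices in the first tensor factor, indexed by $(a,c)$. Applying $D_w$ to this tuple replaces $Y_l$ by $D_wY_l$, and applying $T$ afterwards produces $D_iD_wY_l$. So Lemma \ref{lem:SD} gives $(T_w\otimes\id)\mathbf Y_{il}\approx D_{iw}Y_l$. A second application, together with \eqref{eq:notrace}, gives $(T_w\otimes T_{w'})\mathbf Y_{il}\approx T(D_{w'iw}Y_l)\approx0$. Therefore
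\begin{equation}\label{eq:proj}
|(\mathcal P\otimes1)\mathbf Y|^2\approx\sum_{j=1}^n|D^jY|^2,\qquad(\mathcal P\otimes\mathcal P)\mathbf Y\approx0.
\end{equation}

Let $\mathbf Y^\perp$ correspond to $\nabla^\perp Y$ in the same way. Where $Y\neq0$, the coefficients of $\mathbf Y-\mathbf Y^\perp$ are $v_{i,ae}(\widehat Y_l)_{bc}$, with $v=\nabla|Y|$ and $\widehat Y=Y/|Y|$. Elsewhere they vanish. The image of this tensor under $T_w\otimes\id$ is $N^{-1/2}v_iW_w\widehat Y_l\approx0$. Hence \eqref{eq:proj} also holds for $\mathbf Y^\perp$.

The matrices $Y_l$ and $v_i$ are self-adjoint, so $\mathbf Y^\perp$ is fixed by the antiunitary map $B\otimes B'\mapsto B'^*\otimes B^*$. The range of $\mathcal P$ is closed under adjoints, so this map exchanges $\mathcal P\otimes1$ and $1\otimes\mathcal P$. Thus $|(1\otimes\mathcal P)\mathbf Y^\perp|=|(\mathcal P\otimes1)\mathbf Y^\perp|$. Now \eqref{eq:Bessel} follows from
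\[
1\otimes1\ge\mathcal P\otimes1+1\otimes\mathcal P-\mathcal P\otimes\mathcal P.
\]

\textbf{Conclusion:} Combine \eqref{eq:lower} and \eqref{eq:Bessel}. Since $Y$ is bounded, $n$ is arbitrary, and $2\sum_{j\ge1}\beta^{-2j}=\coth\alpha-1$, the proposition follows.
\end{proof}

\subsection{Relaxation and entropy of a tilt}\label{subsec:entropy}

Let $f$ be a tilt and $f_t=P_tf$. Then
\begin{equation}\label{eq:Ht}
H_t:=N^{-1/2}\nabla\log f_t=e^{-t}\,\frac{P_t(fH)}{P_tf}.
\end{equation}
Thus $f_t$ is a tilt and $|H_t|\le e^{-t}\Theta$. By Jensen's inequality, $\E_{f_t}(|H_t|-\theta)_+$ is nonincreasing in $t$. In particular, a bound on the slope persists at all later times.

\begin{lemma}\label{lem:relax}
If $f$ has slope at most $\theta=2\sinh\alpha>0$, then for each $t>0$, the tilt $f_t$ has slope at most $\theta':=\theta e^{-t\coth\alpha}$.
\end{lemma}

\begin{proof}
We have no uniform bounds on the derivatives of $H_t$, so we argue by duality. Let $B=\{|H_t|>\theta'\}$ and $G=\mathbf 1_BH_t/|H_t|$. Put $Y_r=P_{t-r}G$ and $\kappa=\coth\alpha-1$. For each fixed $r\in[0,t)$, Proposition \ref{prop:energy} applies to $Y_r$ and the tilt $f_r$.

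For $\eta>0$, let $R_r=(|Y_r|^2+\eta^2)^{1/2}$ and $u(r)=\E_{f_r}[R_r-\eta]$. The function $u$ is continuous on $[0,t]$. On $(0,t)$, the symmetry of the semigroup and the chain rule give
\[
u'(r)=\E_{f_r}\Bigl[\frac{|\nabla Y_r|^2}{R_r}-\frac{|\ip{Y_r,\nabla Y_r}|^2}{R_r^3}\Bigr]\ge\E_{f_r}\frac{|\nabla^\perp Y_r|^2}{R_r}.
\]
Since $|Y_r|^2/R_r\ge R_r-\eta$, we obtain
\[
u'(r)\ge\kappa u(r)-\eta^{-1}\E_{f_r}\bigl(\kappa|Y_r|^2-|\nabla^\perp Y_r|^2\bigr)_+.
\]
The last term is at most $\kappa/\eta$ in size and tends to zero for each $r<t$. By dominated convergence, $u(0)\le e^{-\kappa t}u(t)+o(1)$. Now $u(t)\le\PP_{f_t}(B)$ and $u(0)\ge\E_f|P_tG|-\eta$. As $\eta$ is arbitrary,
\[
\E_f|P_tG|\le e^{-\kappa t}\,\PP_{f_t}(B)+o(1).
\]
By \eqref{eq:Ht} and the symmetry of $P_t$,
\[
\E_{f_t}[\mathbf 1_B|H_t|]=e^{-t}\,\E_f\ip{H,P_tG}\le e^{-t}\theta\,\E_f|P_tG|+o(1)\le\theta'\,\PP_{f_t}(B)+o(1).
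\]
This says that $\E_{f_t}(|H_t|-\theta')_+\to0$.
\end{proof}

\begin{proposition}\label{prop:LSI}
If $f$ has slope at most $2\sinh\alpha>0$, then $\limsup N^{-1}\Ent f\le I(2\cosh\alpha)$.
\end{proposition}

\begin{proof}
Fix $t<\alpha$ and apply Lemma \ref{lem:relax} $k$ times, with time step $t/k$. The resulting bounds on the slope form the Euler scheme for
\[
(\log\theta)'=-\sqrt{\theta^2+4}\,/\,\theta,\qquad\theta(0)=2\sinh\alpha.
\]
The solution is $\theta(s)=2\sinh(\alpha-s)$, which is positive on $[0,t]$. Letting $k\to\infty$, we see that $f_t$ has slope at most $2\sinh(\alpha-t)$. By monotonicity, it has slope at most $0$ for $t\ge\alpha$. Now \eqref{eq:ent}, the bound $|H_t|\le e^{-t}\Theta$ and Fatou's lemma give
\[
\limsup\frac{\Ent f}N=\limsup\int_0^\infty\E_{f_t}|H_t|^2\,dt\le\int_0^\alpha4\sinh^2s\,ds=I(2\cosh\alpha).\qedhere
\]
\end{proof}

\subsection{From entropy to isoperimetry}

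\begin{lemma}\label{lem:increment}
Let $A$ be a sequence of invariant Borel sets, and let $h>0$ and $y>2$. Suppose that $-N^{-1}\log\gamma(A)\to\ell<\infty$ and $-N^{-1}\log\gamma(A^h)\to I(y)$. Then $\ell-I(y)\ge hI'(y)$.
\end{lemma}

\begin{proof}
Suppose not. Choose $0<h'<h$ and $0<\theta<I'(y)$ with $\ell-I(y)<\theta h'$. Write $\theta=2\sinh\alpha=I'(2\cosh\alpha)$, so that $2\cosh\alpha<y$. Choose $K$ with $K(h-h')>\ell$. With $d=\dist(\cdot,A)$, define the probability density
\[
f=z^{-1}\exp\bigl(-N\theta d-NK(d-h')_+\bigr).
\]
It is a tilt, because $|H|\le\|H\|_*\le\theta+K$. Since $z\ge\gamma(A)$,
\[
\PP_f(d\ge h')\le\frac{e^{-N\theta h'}\gamma(A^h)+e^{-NK(h-h')}}{\gamma(A)}\longrightarrow0.
\]
On $\{d<h'\}$ we have $|H|\le\theta$, so $f$ has slope at most $\theta$. Proposition \ref{prop:LSI} gives $\limsup N^{-1}\Ent f\le I(2\cosh\alpha)<I(y)$. On the other hand, Jensen's inequality on $A^h$ and on its complement gives
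\[
\Ent f\ge\PP_f(A^h)\log\frac1{\gamma(A^h)}-\log2=N(I(y)-o(1)),
\]
a contradiction.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:sharp}]
If the theorem fails, then along a subsequence $-N^{-1}\log\gamma(A^\eps)\to I(y)$ for some $y>\max(2,x-\eps)$. Fix $k$ and let $h=\eps/k$. Along a further subsequence, $-N^{-1}\log\gamma(A^{jh})\to I(x_j)$ for $0\le j\le k$, where $x\ge x_0\ge\dots\ge x_k=y$. Since $(A^{jh})^h=A^{(j+1)h}$, Lemma \ref{lem:increment} and the convexity of $I$ give
\[
I'(x_j)(x_j-x_{j+1})\ge I(x_j)-I(x_{j+1})\ge hI'(x_{j+1}).
\]
By the inequality of arithmetic and geometric means,
\[
x-y\ge h\sum_{j=0}^{k-1}\frac{I'(x_{j+1})}{I'(x_j)}\ge\eps\Bigl(\frac{I'(y)}{I'(x)}\Bigr)^{1/k}.
\]
Letting $k\to\infty$ gives $x-y\ge\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conc}(2)]
It suffices to treat the upper tail. If the bound fails, then for some $0<\eps'<\eps$, the invariant sets $A_N=\{F_N\ge M_N+\eps\}$ have measure at least $e^{-NI(2+\eps')}$ for infinitely many $N$. Theorem \ref{thm:sharp} gives $\gamma(A_N^{\eps'})\ge e^{-o(N)}$ for these $N$. But $A_N^{\eps'}\subseteq\{F_N\ge M_N+\eps-\eps'\}$, and this set has measure at most $e^{-N(\eps-\eps')^2/2}$ by Fact \ref{fact:gauss}.
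\end{proof}

\begin{remark}[Other norms]
The norm defining $A^\eps$ entered this section only through the bounds on $H$ in Lemma \ref{lem:increment} and the use of Fact \ref{fact:gauss} in the last proof. Hence Theorem \ref{thm:sharp} and Corollary \ref{cor:conc}(2) hold for any invariant norms satisfying $\|B\|'\le\min(|B|,L_N\|B\|)$ with $L_N=o(\sqrt N)$. They fail for the Hilbert--Schmidt norm $|\cdot|$, for which $L_N=\sqrt N$, because $N^{-1/2}\Tr X_1$ is invariant and exactly Gaussian with variance $1/N$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{Aubrun} G.~Aubrun. A sharp small deviation inequality for the largest eigenvalue of a random matrix. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, pages 320--337. Springer, 2005.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

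\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. Preprint, arXiv:2610.01982, 2026.

\bibitem{BDG} G.~Ben Arous, A.~Dembo, and A.~Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields}, 120:1--67, 2001.

\bibitem{Biane} P.~Biane. Free hypercontractivity. \emph{Comm. Math. Phys.}, 184:457--474, 1997.

\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{BK} J.~Bourgain and G.~Kalai. Influences of variables and threshold intervals under group symmetries. \emph{Geom. Funct. Anal.}, 7:438--461, 1997.

\bibitem{Bozejko} M.~Bo\.zejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein--Uhlenbeck semigroup $(-1<q<1)$. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 2:203--220, 1999.

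\bibitem{Chatterjee} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{CGV} C.-F. Chen, J.~Garza-Vargas, and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593, 2024.

\bibitem{CM} B.~Collins and C.~Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47:147--163, 2014.

\bibitem{CY} B.~Collins and Y.~Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. Preprint, arXiv:2606.21137, 2026.

\bibitem{Coulhon} T.~Coulhon. Dimension \`a l'infini d'un semi-groupe analytique. \emph{Bull. Sci. Math.}, 114:485--500, 1990.

\bibitem{EYY} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229:1435--1515, 2012.

\bibitem{FG} A.~Figalli and A.~Guionnet. Universality in several-matrix models via approximate transport maps. \emph{Acta Math.}, 217:81--176, 2016.

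\bibitem{FK} E.~Friedgut and G.~Kalai. Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.}, 124:2993--3002, 1996.

\bibitem{FKN} J.~Fronk, T.~Kr\"uger, and Y.~Nemish. Norm convergence rate for multivariate quadratic polynomials of Wigner matrices. \emph{J. Funct. Anal.}, 287, 2024.

\bibitem{GHR} A.~Guionnet, J.~Husson, and J.~Reker. Large deviations for the largest eigenvalue of a polynomial in Gaussian matrices. Preprint, arXiv:2610.25353, 2026.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 162:711--775, 2005.

\bibitem{Jekel} D.~Jekel. Combinatorial aspects of Parraud's asymptotic expansion for GUE matrices. arXiv preprint, 2024.

\bibitem{JNP} D.~Jekel, E.~A. Nikitopoulos, and F.~Parraud. Asymptotic expansion for transport maps between laws of multimatrix models. Preprint, arXiv:2604.03213, 2026.

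\bibitem{Ledoux} M.~Ledoux. A simple analytic proof of an inequality by P.~Buser. \emph{Proc. Amer. Math. Soc.}, 121:951--959, 1994.

\bibitem{LR} M.~Ledoux and B.~Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.}, 15:1319--1343, 2010.

\bibitem{MM} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, 2013. arXiv:1210.2681.

\bibitem{MS} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{Parraud} F.~Parraud. Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices. \emph{Comm. Math. Phys.}, 399:249--294, 2023.

\bibitem{Shl} D.~Shlyakhtenko. Limit distributions of matrices with bosonic and fermionic entries. In \emph{Free Probability Theory}, Fields Inst. Commun. 12. American Mathematical Society, 1997.

\bibitem{ST} V.~N. Sudakov and B.~S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18, 1978.

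\bibitem{TW} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.}, 159:151--174, 1994.

\bibitem{Voiculescu} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\end{thebibliography}

\end{document}
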